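# COUNTING THE STRICTLY 2-OPTIMAL TOURS OF SYMMETRIC TRAVELING SALESMAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

A symmetric traveling salesman problem on $N$ nodes has at most $(1000\sqrt N)^N$ strictly 2-optimal tours, whatever its weights. Problems obtained from asymmetric ones by doubling the nodes attain this bound, apart from the value of the constant. For distinct points in a normed space of fixed dimension, the number of 2-optimal tours is at most exponential in $N$.

*Traveling salesman problem, local optima*

## 1. Introduction

Jonker and Volgenant [6] turn an asymmetric traveling salesman problem (TSP) on $n$ nodes into a symmetric one on $N=2n$ nodes. They note a side effect: the tours that represent the asymmetric solutions are all 2-optimal, as defined by Lin [10]. In fact every exchange of two edges makes such a tour strictly longer. So the transformed problem has $(n-1)!$ strict local optima, roughly the square root of the number of all its tours. Can a symmetric TSP have substantially more?

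Papadimitriou and Steiglitz [12] constructed problems with factorially many local optima. The closest upper bound is due to Manthey and van Rhijn [11]. For independent uniform weights and $N=2^k+1$, they bound the *expected* number of 2-optimal tours by $O(1.2098^N\sqrt{N!})$. We know of no earlier bound of this type for arbitrary weights.

We prove that *every* symmetric TSP has at most $2^{O(N)}\sqrt{N!}$ strictly 2-optimal tours. Node doubling therefore produces the worst case, up to an exponential factor. Some account of ties is needed, since with constant weights all tours are 2-optimal, and we determine their effect as well. For $0\le\nu\le N^2$, the largest possible number of tours with at most $\nu$ non-worsening exchanges is $2^{O(N)}(N+\nu)^{N/2}$, and this is attained up to an exponential factor.

Section 2 gives the constructions and Section 3 the upper bound. Section 4 treats points in a normed space. Some consequences, including one for the hamiltonian circuits of a graph, are collected in Section 5.

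## 2. Constructing many 2-optimal tours

Let $W=(w_{ij})$ be a real symmetric weight matrix on $N\ge4$ nodes. Give a tour a direction, and take two of its arcs $(a,u)$ and $(v,b)$ without a common node. The corresponding *2-change* replaces them by the edges $av$ and $ub$. We call it *admissible* if it does not lengthen the tour, that is, if

$$w_{av}+w_{ub}\le w_{au}+w_{vb}. \tag{1}$$

A tour is *2-optimal* if no 2-change shortens it, and *strictly 2-optimal* if no 2-change is admissible.

Let $(c_{ij})$ be an asymmetric weight matrix on $n\ge3$ nodes, and let $c^*=\max_{i\ne j}|c_{ij}|$. The transformed problem of [6] has nodes $i$ and $i'$ for $i=1,\dots,n$. The *link* $ii'$ has weight $-M$, and the edge $i'j$ has weight $c_{ij}$ for $i\neq j$. We give the remaining edges a finite weight $L$ instead of $\infty$, and assume $M>3c^*$ and $L>c^*$.

Consider the $(n-1)!$ tours of the form

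$$i_1\to i_1'\to i_2\to i_2'\to\cdots\to i_n\to i_n'\to i_1 .$$

A 2-change that removes two links, or no link, inserts two edges of weight $L$. One that removes exactly one link removes weight at most $c^*-M$ and inserts weight at least $-2c^*$. In each case the tour becomes longer, so all these tours are strictly 2-optimal.

For $N=2n+1$, insert a new node between $1$ and $1'$, with weight $-M$ to these two nodes and $L$ to the others. A 2-change at the new node removes weight at most $c^*-M$ and inserts weight at least $L-M$. The conclusion is unchanged.

Now let $N\le\nu\le N^2$. Independently give each edge weight $0$ with probability $p=\sqrt\nu/N$, and weight $1$ otherwise. A fixed tour has length zero with probability $p^N$. Given this, its expected number of admissible 2-changes is at most $p^2N^2/2=\nu/2$. By Markov's inequality it then has at most $\nu$ of them with probability at least $1/2$. So some matrix has at least $p^N(N-1)!/4$ such tours.

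Using the transformed problem for $\nu\le N$, the random problem for $\nu\ge N$, and $k!\ge(k/e)^k$, we obtain:

**Proposition.** *There is a constant $\gamma>0$ such that, for all $N\ge6$ and $0\le\nu\le N^2$, some symmetric TSP on $N$ nodes has at least $(\gamma\sqrt{N+\nu})^N$ tours with at most $\nu$ admissible 2-changes.*

## 3. Counting in the general symmetric TSP

Fix $W$ and $\nu\ge0$. Let $\mathcal F$ be the set of tours with at most $\nu$ admissible 2-changes, and assume it is not empty. Give each member one fixed direction and regard it as a set of $N$ arcs. Let $T$ be a uniformly random member of $\mathcal F$.

We reveal the arcs of $T$ gradually. While the remaining arcs are very uncertain, many pairs of plausible arcs satisfy (1). But $T$ contains few such pairs. Its arcs must therefore be correlated, and the uncertainty falls quickly.

Several ideas here are borrowed. Revealing in random order follows Radhakrishnan [13], and trading correlation against entropy follows Raghavendra and Tan [14]. The overall plan is related to the counting method of Kleitman and Winston [8].

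### Revealing arcs

For an arc set $R$ contained in some member of $\mathcal F$, and distinct arcs $f,g\notin R$, put

$$p_R(f)=\Pr(f\in T\mid R\subseteq T),\qquad p_R(f,g)=\Pr(f,g\in T\mid R\subseteq T).$$

These quantities are defined to be zero for loops and for arcs in $R$. For $f=(a,u)$ we write $p_R(au)$.

A *$t$-sample* of a set keeps each element independently with probability $t$. A $t$-sample of $T$ equals $R$ with probability

$$\pi(R)=t^{|R|}(1-t)^{N-|R|}\Pr(R\subseteq T).$$

Let $\varphi(R)=-\ln\Pr(R\subseteq T)$ and $G(t)=\sum_R\pi(R)\varphi(R)$. This is a polynomial with $G(0)=0$ and $G(1)=\ln|\mathcal F|$. With $h=G'/N$ we have

$$\ln|\mathcal F|=N\int_0^1h(t)\,dt. \tag{2}$$

For fixed $T$, the derivative of the mean of $\varphi$ over $t$-samples is the sum, over $f\in T$, of the mean of $\varphi(R+f)-\varphi(R)$ over $t$-samples $R$ of $T-f$. Applying this rule once and then twice gives, for $0<t<1$,

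$$N(1-t)\,h=\sum_R\pi(R)\sum_f p_R(f)\ln\frac1{p_R(f)}, \tag{3}$$

$$-N(1-t)^2\,h'=\sum_R\pi(R)\sum_{f\ne g}p_R(f,g)\ln\frac{p_R(f,g)}{p_R(f)p_R(g)}. \tag{4}$$

Pairs of arcs are ordered throughout.

*Experiment 1.* Choose $T$ and, independently, a uniformly random node $a$. Let $u$ be the successor of $a$, and let $R$ be a $t$-sample of $T-(a,u)$. The outcome $(R,a,u)$ has probability

$$\frac{\pi(R)\,p_R(au)}{N(1-t)}. \tag{5}$$

By (3), $h(t)$ is the conditional entropy of $u$ given $(R,a)$. A sample of smaller rate can be obtained by thinning $R$, which cannot lower this entropy. Hence $h$ is non-increasing.

### Using the symmetry

Call a pair of arcs $((a,u),(v,b))$ *bad* if $a\ne v$, $u\ne b$ and (1) holds. A member of $\mathcal F$ contains at most $2\nu$ bad pairs on four distinct nodes, and $2N$ pairs of consecutive arcs. Thus

$$\sum_{\text{bad}}p_R(f,g)\le2(N+\nu). \tag{6}$$

Define

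$$Z_R=\sum_{a,u,v,b}\min\{p_R(au)p_R(vb),\;p_R(av)p_R(ub)\},\qquad Z=\sum_R\pi(R)Z_R .$$

In a nonzero term, both $u$ and $v$ differ from $a$ and from $b$. Interchanging $u$ and $v$ reverses (1), so at least one of $((a,u),(v,b))$ and $((a,v),(u,b))$ is bad. Therefore

$$\sum_{\text{bad}}p_R(f)p_R(g)\ge Z_R/2. \tag{7}$$

Write $x=p_R(f,g)$ and $y=p_R(f)p_R(g)$. For pairs that are not bad we use $x\ln(x/y)\ge x-y$. For bad pairs we use

$$x\ln(x/y)\ge-y/e\ge(x-y)+0.6\,y-x .$$

With $r=N-|R|$, the sum of $x-y$ over all pairs is at least $r(r-1)-r^2\ge-N$. So (4), (6) and (7) give

$$-N(1-t)^2\,h'\ge0.3\,Z-3(N+\nu). \tag{8}$$

### Estimating $Z$

We claim that

$$Z\ge e^{2h-10}\qquad(0<t\le\tfrac12). \tag{9}$$

This is a weighted version of the count of 4-cycles by Kővári, Sós and Turán [9], in which one pairs up two-arc paths with the same ends. The difficulty is that the $p_R(f)$ may have many different magnitudes, which makes the minimum in $Z_R$ small. We compensate by favouring unlikely arcs.

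*Experiment 2.* Choose $T$ and, independently, a uniformly random node $u$. Let $R$ be a $t$-sample of the arcs of $T$ not incident with $u$. Each possible outcome $(R,u)$ has probability $\pi(R)/(N(1-t)^2)$.

Given $(R,u)$, draw two nodes independently from the distribution $p_R(u\,\cdot)$. Let $b$ be the less probable one, or the first in case of a tie. Independently obtain $a$ from $p_R(\cdot\,u)$ in the same way. Put

$$A=-\ln p_R(au),\qquad B=-\ln p_R(ub).$$

Selecting one of two draws at most doubles any probability. Since $t\le1/2$, the distribution $q$ of $(R,a,u,b)$ satisfies

$$q(R,a,u,b)\le\frac{16\,\pi(R)}{N}\,e^{-A-B}. \tag{10}$$

Likewise, the probability of $(R,a,u)$ is at most four times (5). We write $E_1$ and $E_2$ for expectations in the two experiments.

We first compare $A$ with a quantity that depends only on $(R,a)$. In Experiment 1, let $R^-$ be $R$ without the arc entering $a$, if that arc is present. Then $(R^-,a)$ has the distribution that $(R,u)$ has in Experiment 2. Given $(R^-,a)$, the successor $u$ has distribution $p_{R^-}(a\,\cdot)$. Let $\tau=\tau(R,a)$ be the entropy of this distribution, and put

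$$s=-\ln p_R(au),\qquad s^-=-\ln p_{R^-}(au).$$

Thus $E_1s=h$, and $\tau$ is the conditional mean of $s^-$ given $(R^-,a)$.

Conditioning on $(R,a)$ shows that

$$E_1e^{s-s^-}\le E_1\sum_j p_{R^-}(aj)=1 .$$

By Jensen's inequality, $E_1\tau=E_1s^-\ge h$. Since $z_+=\max\{z,0\}\le e^{z-1}$, we also have $E_1(s-s^-)_+\le1/e<3/8$.

Let $D=E_1(s^--\tau)_+$. The variable $B$ of Experiment 2 is distributed as the larger of two conditionally independent copies of $s^-$. Replacing one copy by its conditional mean cannot increase the expectation, so

$$E_2B\ge E_1\max\{s^-,\tau\}=E_1\tau+D .$$

It follows that

$$E_1|s-\tau|=2E_1(s-\tau)_++E_1\tau-h\le\tfrac34+2D+E_1\tau-h\le\tfrac34+2(E_2B-h).$$

Passing to Experiment 2 costs a factor of at most four:

$$E_2|A-\tau(R,a)|\le3+8(E_2B-h).$$

By (3), reversing all arcs leaves $h$ unchanged. The same argument therefore gives a function $\tau'$ with

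$$E_2|B-\tau'(R,b)|\le3+8(E_2A-h).$$

Hence the integer $K=\lfloor A-B-\tau(R,a)+\tau'(R,b)\rfloor$ satisfies

$$E_2|K|\le7+8\,\bigl(E_2(A+B)-2h\bigr). \tag{11}$$

Let $\bar q$ be the distribution of $(R,a,b,K)$. Since $\sum_{k\in\mathbb Z}e^{-|k|/8}\le17$, the numbers $\pi(R)e^{-|k|/8}/(17N^2)$ sum to at most one over all $(R,a,b,k)$. Nonnegativity of relative entropy gives

$$E_2\ln\frac{N^2\,\bar q(R,a,b,K)}{\pi(R)}\ge-\ln17-\tfrac18E_2|K|. \tag{12}$$

Now extend Experiment 2 by a node $v$ that is a conditionally independent copy of $u$ given $(R,a,b,K)$. Put $A'=-\ln p_R(av)$ and $B'=-\ln p_R(vb)$. As $K$ is a function of $(R,a,u,b)$, a possible outcome $(R,a,u,v,b)$ has probability

$$Q=\frac{q(R,a,u,b)\,q(R,a,v,b)}{\bar q(R,a,b,K)}.$$

The nodes $u$ and $v$ give the same value of $K$, so $|(A+B')-(A'+B)|<1$. The corresponding term of $Z_R$ is thus

$$m=\min\{e^{-A-B'},e^{-A'-B}\}\ge e^{-(A+B+A'+B'+1)/2}.$$

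Together with (10) this yields

$$Z\ge E_2\frac{\pi(R)\,m}{Q}\ge E_2\left[\frac{N^2\,\bar q(R,a,b,K)}{256\,\pi(R)}\;e^{(A+B+A'+B'-1)/2}\right].$$

Apply Jensen's inequality, the equality $E_2(A'+B')=E_2(A+B)$, then (12), and finally (11):

$$\ln Z\ge E_2(A+B)-\tfrac12-\ln(256\cdot17)-\tfrac18E_2|K|\ge2h-\tfrac{11}8-\ln4352>2h-10 .$$

This proves (9).

### Integrating

Put $Y(t)=e^{-2h(t)}$ and $\kappa=e^{-10}/(10(N+\nu))$. Since $h'\le0$, we may drop the factor $(1-t)^2$ in (8). With (9) we get

$$Y'\ge\frac{6(N+\nu)}{N}\,(\kappa-Y)\qquad(0<t\le\tfrac12).$$

As also $Y'\ge0$, this implies $Y'\ge6(\kappa-Y)$. Hence $Y(t)\ge\kappa(1-e^{-6t})$ for $t\le1/2$. For all $0<t\le1$ it follows that

$$Y(t)\ge Y(t/2)\ge\kappa(1-e^{-3t})\ge0.95\,\kappa t .$$

Substitution in (2) gives

$$\ln|\mathcal F|\le\frac N2\ln\frac{e}{0.95\,\kappa}\le\frac N2\ln\bigl(10^6(N+\nu)\bigr).$$

We have established the main result.

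**Theorem 1.** *Let $\nu\ge0$. In a symmetric TSP on $N\ge4$ nodes with arbitrary real weights, at most $(1000\sqrt{N+\nu})^N$ tours have $\nu$ or fewer admissible 2-changes. In particular, at most $(1000\sqrt N)^N$ tours are strictly 2-optimal.*

## 4. Counting in the geometric TSP

It is also remarked in [6] that the transformation does not preserve Euclidean structure. We show that no point set in fixed dimension can have as many local optima once $N$ is large.

For points in general position in the Euclidean plane, 2-optimal tours have no crossings. An exponential bound then follows from the known bounds on crossing-free tours; see Dumitrescu et al. [3]. In place of crossings we use a packing property of the kind employed by Chandra, Karloff and Tovey [2].

Let the nodes be $N\ge4$ distinct points in a $d$-dimensional normed space, with distances as weights. Let $T$ be a directed 2-optimal tour. We claim that, for any closed ball of radius $r>0$, at most $16^d$ arcs of $T$ of length at least $r$ have their head in the ball.

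Take two such arcs $(a,b)$ and $(a',b')$, of lengths $\ell\ge\ell'\ge r$. Write $a=b+\ell x$ and $a'=b'+\ell'x'$ with unit vectors $x,x'$. Then

$$\ell+\ell'\le\|a-a'\|+\|b-b'\|\le2\|b-b'\|+(\ell-\ell')+\ell'\|x-x'\| .$$

The first inequality is 2-optimality, and it holds with equality for consecutive arcs. We obtain

$$2\le2\|b-b'\|/r+\|x-x'\| .$$

So the points $(b/r,x)$ are at mutual distance at least $2/3$ in the $2d$-dimensional product space, normed by the larger of the two norms. They lie in a ball of radius $1$. Open balls of radius $1/3$ around them are disjoint and fit in a ball of radius $4/3$. Comparing volumes proves the claim. By reversal it also holds for tails.

We now encode $T$. List all ordered pairs of distinct nodes by non-decreasing distance, breaking ties independently of $T$. Scan the list. At $(a,b)$, ask whether this arc belongs to $T$, unless an arc leaving $a$ or an arc entering $b$ has already been found. The sequence of answers determines $T$ and contains exactly $N$ positive answers.

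If $(a,b)$ is asked about, then the arc of $T$ leaving $a$ and the arc of $T$ entering $b$ both have length at least $\|a-b\|$. Charge the question to the shorter of these two, or to the first in case of a tie.

Suppose the arc leaving $a$ is charged and has length $r$. Then $b$ lies within distance $r$ of $a$ and is the head of an arc of length at least $r$. By the claim, each arc is charged at most $16^d$ times in this role. The same bound holds for its role as the arc entering $b$.

There are thus at most $2\cdot16^dN$ questions. Padding with negative answers, we find that the number of possible sequences is at most

$$\binom{2\cdot16^dN}{N}\le(2e\cdot16^d)^N .$$

No assumption on ties was used, and we conclude:

**Theorem 2.** *A TSP on $N\ge4$ distinct points in a $d$-dimensional normed space has at most $(6\cdot16^d)^N$ 2-optimal tours.*

## 5. Remarks

Theorem 1 also bounds the number of locally optimal plateaus. Call a nonempty set of tours a *trap* if no admissible 2-change leads out of it. Perturb the weights so that all tour lengths become distinct while all strict inequalities between them persist. The shortest member of each original trap is then strictly 2-optimal. So every symmetric TSP, with or without ties, has at most $(1000\sqrt N)^N$ pairwise disjoint traps. In particular, a symmetric problem with $(n-1)!$ disjoint traps needs $2n-O(n/\log n)$ nodes.

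Give the edges of a graph weight $0$ and its non-edges weight $1$. It follows that *the hamiltonian circuits of any graph on $N$ nodes form at most $(1000\sqrt N)^N$ classes under 2-changes within the graph*. A graph with more hamiltonian circuits than this has two that differ by a single 2-change. Kleer, Patel and Stroh [7] study when exchanges of bounded size leave only one class.

The order of this bound is again correct. Take a random graph with edge probability $N^{-1/2}$, and condition on a given tour being present. Decreasing events are positively correlated (Harris [5]), so this tour has no 2-change within the graph with probability at least $(1-1/N)^{N(N-3)/2}\ge e^{-N/2}$. The expected number of classes is therefore at least $(eN)^{-N/2}(N-1)!/2$. Graphs with no 4-cycles and many hamiltonian circuits give related examples; they were used for a different extremal problem in [4] and [1].

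The dependence on $d$ in Theorem 2 has to be exponential. Choose $n\ge3$ distinct vectors $z_i\in\{-1,1\}^k$, where $k=\lceil\log_2n\rceil$. Place node $i$ at $(2z_i,z_i)$ and node $i'$ at $(z_i,2z_i)$, and use the maximum norm. Links have length $1$, the other edges $i'j$ have length $3$, and all remaining edges have length $4$. Subtracting $3$ gives the matrix of Section 2 with $c_{ij}=0$, $M=2$ and $L=1$. Together with Theorem 2, this shows that the least dimension of a normed space in which $2n$ distinct points can have $(n-1)!$ 2-optimal tours is $\Theta(\log n)$.

We have not tried to optimize the constant $1000$, and we do not know its best value. For independent uniform weights the constant in [11] is much smaller. Our proof also leaves open the worst-case order for exchanges of three or more edges. It uses the fact that two directed arcs determine their 2-change, whereas the possible reconnections of three arcs depend on their order along the tour.
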